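# Stable Sharing Without Direction Agreement: A Sharp Effective-Rank Threshold for Bayesian Coalitions in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients who pool their gradient estimates may later find that a subgroup prefers to leave. The FedBHG theorem excludes such departures in a Gaussian hierarchy, provided that the covariances are known, all covariance directions favor the same route, and clients see exactly a prescribed set of summaries. We remove these three requirements at the cost of an exponentially small failure probability. For arbitrary covariances and arbitrary information shared within incumbent groups, a singleton-or-pool partition computed from traces is blocked with probability at most $7M\exp(-\gamma^2r/(4(1+\gamma)m))$. Here $M$ counts the clients, $r$ is the smallest effective rank, $\gamma$ is the routing margin, and $1/m$ is the smallest normalized weight. The resulting threshold $r\sim4(1+\gamma)\gamma^{-2}m\log M$ has the best possible constant, and it remains sufficient for estimated routes and weights. We also prove a converse to the FedBHG theorem. In its setting, direction agreement is necessary for any fixed partition with a shared model to be stable almost surely. Moreover, four copies of any client with conflicting directions leave no stable partition with positive probability.

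## 1 Introduction

A federation holds together only if no group of its clients would rather train apart. At a common checkpoint, each client has a noisy estimate of its own mean gradient. Averaging with others reduces the noise but introduces their objectives. Whether the exchange looks favorable depends on the covariance of the gradients and on what the clients have seen. We ask whether one grouping can be stable without restrictions on the covariance directions or a prescribed disclosure.

The FedBHG paper (Anonymous, 2026) proves almost-sure stability of a partition in which precise clients stay alone and the others form one pool. Its matrix version assumes *direction agreement*: for each client, either every direction favors pooling or every direction favors staying local. The paper gives one counterexample with conflicting directions and another with broader disclosure. It leaves open the intermediate covariance families, data-dependent common actions, and guarantees for estimated routes. Earlier model-sharing games average utilities over the data, so observed summaries cannot prompt a departure (Donahue & Kleinberg, 2021a;b).

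Our main result, Theorem 3.4, replaces direction agreement by a comparison of two traces. Clients may see every summary, a signal designed to break up the pool, or the true gradients. The proof attaches one quadratic form to each proposal. A proposal can be accepted only on an event where that form has nonpositive conditional mean. A trace inequality bounds the probability of every such event by the Chernoff bound of an isotropic model, whose dimension is the effective rank. Theorem 3.5 shows that the resulting rank threshold is exact to first order.

Some failure probability is unavoidable. Theorems 3.7 and 3.8 show that direction agreement is the exact condition for probability-one stability, both for fixed partitions that share a model and for data-dependent partitions of four or more identical clients. The choice of trace weights also matters. With matrix precision weights, every partition can be unstable with probability tending to one as the rank grows.

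Finally, robustness to information lets us treat a published variance estimate as one more signal. Theorem 4.1 uses this to cover fitted routes and weights. All results concern a single decision at the checkpoint, and Section 6 states their limits.

## 2 Participation under arbitrary covariance and information

**Summaries and weights.** There are $M\ge2$ clients. Client $i$ has latent gradient $\theta_i\in\mathbb R^d$ and summary $Y_i$, where

$$\theta_i=\mu+\xi_i,\qquad Y_i=\theta_i+e_i,\qquad \xi_i\sim\mathcal N(0,\Sigma),\quad e_i\sim\mathcal N(0,N_i).$$

The $2M$ vectors $\xi_i,e_i$ are independent. Their covariances are positive definite and need not commute. Probabilities refer to an arbitrary fixed $\mu$. Put

$$\sigma^2=\operatorname{tr}\Sigma,\quad v_i=\operatorname{tr}N_i,\quad w_i=\sigma^2+v_i,\quad B_i=\frac{v_i}{w_i},\quad r=\min_{K\in\{\Sigma,N_1,\dots,N_M\}}\frac{\operatorname{tr}K}{\|K\|_{\rm op}}.$$

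Given positive weights $\omega_i$, write $\omega_C=\sum_{i\in C}\omega_i$. All members of a coalition $C$ use $q_C=\sum_{i\in C}\omega_iY_i/\omega_C$. The *trace weights* are $\omega_i=1/w_i$. They are the population version of the scalar weights implemented in FedBHG. To allow inexact weights, define

$$\kappa=\frac{\max_i\omega_iw_i}{\min_i\omega_iw_i},\qquad m=\frac{\sum_i\omega_i}{\min_i\omega_i}\ge M.$$

Trace weights have $\kappa=1$, and equal weights have $m=M$.

**Information and blocking.** If client $i$ leaves its block $\pi(i)$ of a partition $\pi$ for a proposal $S\ni i$, its loss changes by

$$X_i(S)=\|q_S-\theta_i\|^2-\|q_{\pi(i)}-\theta_i\|^2 .$$

An *information structure* is any family of σ-fields $\mathcal F_{S,T}$, possibly involving additional randomness. The field $\mathcal F_{S,T}$ describes what members of an incumbent group $T$ know when they assess $S$. The proposal *blocks* $\pi$ if

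$$\mathbb E[X_i(S)\mid\mathcal F_{S,\pi(i)}]\le0\quad\text{for all }i\in S,$$

with at least one strict inequality. The partition is *stable* if no nonempty $S$ blocks it. Since $X_i(S)$ does not involve $\mu$, the upper bounds below also hold under any proper prior on $\mu$.

This definition covers strategic proposals and private signals whenever members condition on the departure taking place. Indeed, suppose a random coalition $\mathbf S$ departs, and each member, knowing $\mathbf S$ and its own signal, expects not to lose, with some member expecting to gain. By the tower property, $S$ blocks on $\{\mathbf S=S\}$ for the σ-field generated by that event.

**The FedBHG setting.** Let $W_i=\Sigma+N_i$, $P_i=W_i^{-1}$ and $P_C=\sum_{i\in C}P_i$. The *matrix weights* give the estimate $q_C^*=P_C^{-1}\sum_{i\in C}P_iY_i$. Under *union disclosure*, a client conditions on $Y_J$, where $J=S\cup\pi(i)$, using a flat prior on $\mu$. Its posterior mean is

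$$\hat\theta_i(J)=Y_i+N_iP_i(q_J^*-Y_i),\tag{1}$$

and it prefers the estimate closer to this point.

Union disclosure is the information structure generated by the differences $Y_j-Y_k$ for $j,k\in J$. To see this, note that $\mathbb E[e_i\mid Y_J]=N_iP_i(Y_i-\mu)$, and that $q_J^*$ has mean $\mu$ and is independent of the differences. The conditional mean of $e_i$ given the differences is therefore $Y_i-\hat\theta_i(J)$. Given the differences, $X_i(S)$ is affine in $e_i$, so the two comparisons coincide.

By (1), the reduction in client $i$'s posterior risk from using $q_C^*$ in place of $Y_i$ is

$$(q_C^*-Y_i)^\top D_i(q_C^*-Y_i),\qquad D_i=I-\Sigma P_i-P_i\Sigma=P_i(N_i^2-\Sigma^2)P_i.\tag{2}$$

Call client $i$ *conflicted* if $D_i$ has eigenvalues of both signs. Theorem 3.4 of Anonymous (2026) states that, with matrix weights, union disclosure and no conflicted client, pooling $\{i:D_i\succeq0\}$ and leaving the others alone is stable almost surely. Its scalar case $\Sigma,N_i\propto I$ is Theorem 3.2 of that paper. In that case the matrix and trace weights coincide and $r=d$.

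## 3 Stable sharing: from direction agreement to effective rank

We first reduce a coalition comparison to one correlation, and then bound what information can do against it. Throughout, $\gamma\in(0,1)$ and

$$c_\gamma=\frac{4(1+\gamma)}{\gamma^2}.$$

A *scalar combination* is a linear combination of the $\xi_i$ and $e_i$ with deterministic real coefficients. For nonzero scalar combinations, set $\rho(u,z)=\mathbb E\langle u,z\rangle/(\mathbb E\|u\|^2\,\mathbb E\|z\|^2)^{1/2}$.

### 3.1 The trace switch

For $\emptyset\ne T\subsetneq C$, let $\lambda_i=\omega_i/\omega_T$ and $p=\omega_{C\setminus T}/\omega_C$. The average loss change when $T$ leaves $C$ is

$$F_{T,C}=\sum_{i\in T}\lambda_i\big(\|q_T-\theta_i\|^2-\|q_C-\theta_i\|^2\big).$$

**Lemma 3.1 (Subgroup versus group).** *There are non-proportional scalar combinations $u,z$ such that $F_{T,C}=\langle u,z\rangle$ and*

$$\rho(u,z)=\frac{\sqrt p\,(2b-1)}{\sqrt{4b(1-p)+p}},\qquad\text{where}\quad \kappa^{-1}\min_{i\in T}B_i\le b\le\kappa\max_{i\in T}B_i .$$

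*If $|2b-1|\ge\gamma$, then $\rho(u,z)^2\ge2p/c_\gamma$.*

*Proof.* Put $R=C\setminus T$, $u=q_T-q_C=p(q_T-q_R)$ and $\bar e_T=\sum_{i\in T}\lambda_ie_i$. Since $\sum_{i\in T}\lambda_i\theta_i=q_T-\bar e_T$, expanding the squares gives

$$F_{T,C}=\langle u,z\rangle,\qquad z=2\bar e_T-u.\tag{3}$$

The combination $u$ involves clients in $R$ and $\bar e_T\neq0$ does not, so $u$ and $z$ are not proportional.

For a coalition $G$, let $h_G=\sum_{i\in G}\omega_i^2w_i/\omega_G$, so that $\mathbb E\|q_G-\mu\|^2=h_G/\omega_G$. Define

$$h=ph_T+(1-p)h_R,\qquad b=h^{-1}\sum_{i\in T}\lambda_i\omega_iw_iB_i .$$

The number $h$ is an average of the $\omega_iw_i$, which gives the bounds on $b$. Independence and $\omega_T/\omega_R=(1-p)/p$ give, in units of $h/\omega_T$,

$$\mathbb E\|u\|^2=p,\qquad \mathbb E\|\bar e_T\|^2=b,\qquad \mathbb E\langle u,\bar e_T\rangle=pb.$$

The formula for $\rho$ follows.

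If $b\ge(1+\gamma)/2$, then $\rho^2\ge p(2b-1)^2/(4b)$. This lower bound increases with $b\ge1/2$ and equals $2p/c_\gamma$ at $b=(1+\gamma)/2$. If $b\le(1-\gamma)/2$, then $4b(1-p)+p\le2$, so $\rho^2\ge p\gamma^2/2\ge2p/c_\gamma$. □

### 3.2 How much can information change?

The next lemma removes the covariance geometry. Its proof applies the trace Jensen inequality for contractions (Brown & Kosaki, 1990), whose short finite-dimensional argument we include.

**Lemma 3.2 (Comparison with an isotropic model).** *Let $Z_1,\dots,Z_n$ be independent centered Gaussian vectors with covariances $K_a$ satisfying $\operatorname{tr}K_a=1$ and $K_a\preceq I/r$. If $Q$ is a symmetric $n\times n$ matrix with $I+2Q/r\succ0$, then*

$$\mathbb E\exp\Big(-\sum_{a,b}Q_{ab}\langle Z_a,Z_b\rangle\Big)\le\det(I+2Q/r)^{-r/2}.$$

*Proof.* Let $V$ be block diagonal with blocks $(rK_a)^{1/2}$, so that $\|V\|_{\rm op}\le1$. Let $L=(2Q/r)\otimes I_d$ and $f(t)=-\log(1+t)$. The quadratic form has the law of $\frac12g^\top VLVg$ for a standard Gaussian vector $g$.

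Take a unit eigenvector $x$ of $VLV$. The spectral measure of $L$ at $Vx$ has mass at most one. Place the missing mass at $0$, where $f$ vanishes. Then $x^\top VLVx>-1$, and convexity gives $f(x^\top VLVx)\le x^\top Vf(L)Vx$. Summing over an orthonormal eigenbasis, the logarithm of the expectation is

$$\tfrac12\operatorname{tr}f(VLV)\le\tfrac12\operatorname{tr}\big(V^2f(L)\big)=\tfrac12\sum_af(2Q/r)_{aa}\operatorname{tr}(rK_a)=\tfrac r2\operatorname{tr}f(2Q/r).\qquad\square$$

**Lemma 3.3 (Events that reverse a comparison).** *Let $u,z$ be scalar combinations with $\rho=\rho(u,z)\in(0,1)$. Every event $A$ with $\mathbb E[\langle u,z\rangle\mathbf 1_A]\le0$ satisfies $\Pr(A)\le(1-\rho^2)^{r/2}$.*

*Proof.* Let $Z_1,\dots,Z_{2M}$ list the vectors $\xi_i/\sigma$ and $e_i/\sqrt{v_i}$. After positive rescaling, $u=\sum_a\alpha_aZ_a$ and $z=\sum_a\beta_aZ_a$ for unit vectors $\alpha,\beta$ with $\alpha^\top\beta=\rho$. Set

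$$\tau=\frac{r\rho}{1-\rho^2},\qquad Q=\frac\tau2(\alpha\beta^\top+\beta\alpha^\top).$$

The eigenvalues of $I+2Q/r$ other than $1$ are $1/(1-\rho)$ and $1/(1+\rho)$. Lemma 3.2 gives $\mathbb Ee^{-\tau\langle u,z\rangle}\le(1-\rho^2)^{r/2}$. If $\Pr(A)>0$, Jensen's inequality gives

$$\mathbb Ee^{-\tau\langle u,z\rangle}\ge\Pr(A)\exp\big(-\tau\,\mathbb E[\langle u,z\rangle\mid A]\big)\ge\Pr(A).\qquad\square$$

### 3.3 Singleton-or-pool sharing for arbitrary covariances

**Theorem 3.4 (Stability without direction agreement).** *Use trace weights, and suppose $|2B_i-1|\ge\gamma$ for every client. Pool $U=\{i:B_i>1/2\}$ and leave the other clients alone. For all covariances $\Sigma,N_1,\dots,N_M$ and every information structure,*

$$\Pr(\text{some coalition blocks})\le7M\exp\Big(-\frac{r}{c_\gamma m}\Big).\tag{4}$$

*The same bound holds for any deterministic positive weights such that each client has $B_i\ge\kappa(1+\gamma)/2$ or $B_i\le(1-\gamma)/(2\kappa)$.*

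*Proof.* We prove the general statement. An incumbent block cannot block, so there are two kinds of proposal.

- If $\emptyset\neq S\subsetneq U$, set $\Psi_S=F_{S,U}$, $\mathcal F_S=\mathcal F_{S,U}$ and $p_S=\omega_{U\setminus S}/\omega_U$.
- If $|S|\ge2$ and $S\not\subseteq U$, designate one client $i\in S\setminus U$. Set $\Psi_S=X_i(S)=-F_{\{i\},S}$, $\mathcal F_S=\mathcal F_{S,\{i\}}$ and $p_S=\omega_{S\setminus\{i\}}/\omega_S$.

In both cases $S$ can block only on $A_S=\{\mathbb E[\Psi_S\mid\mathcal F_S]\le0\}$, and

$$\mathbb E[\Psi_S\mathbf 1_{A_S}]\le0.\tag{5}$$

Lemma 3.1, with $z$ negated in the second case, writes $\Psi_S$ as an inner product with correlation $\rho\in(0,1)$ and $\rho^2\ge2p_S/c_\gamma$. By Lemma 3.3,

$$\Pr(A_S)\le\exp(-rp_S/c_\gamma).\tag{6}$$

It remains to sum over $S$. Scale the weights so that the smallest is $1$ and the total is $m$. Put

$$t=\frac r{c_\gamma m},\qquad \Phi=\sum_{k\ge1}\binom Mke^{-tk}.$$

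A proposal of the first kind that omits $k$ pool members has $p_S\ge k/m$. These proposals contribute at most $\Phi$.

A proposal of the second kind with $|S|=k+1$ has $p_S\ge k/(\omega_i+k)\ge k/m$. If both $k$ and $\omega_i$ are at most $m/4$, then $p_S\ge2k/m\ge|S|/m$. These proposals also contribute at most $\Phi$.

For each $k$, at most $4\binom Mk$ proposals of the second kind remain. When $k\le m/4$, the designated client is one of at most three clients with weight above $m/4$. When $k>m/4\ge M/4$, we have $\binom M{k+1}\le4\binom Mk$. The remaining proposals thus contribute at most $4\Phi$.

The total is at most $6\Phi\le6(e^x-1)$, where $x=Me^{-t}$. If $x\le1/7$, this is at most $6x/(1-x)\le7x$. Otherwise (4) is trivial. □

The partition is therefore stable with probability at least $1-\delta$ once $r\ge c_\gamma m\log(7M/\delta)$, even if every client is conflicted. Taking $\mathcal F_{S,T}$ to contain all the randomness shows that it lies in the strict core of the game of *realized* losses with that probability. Appendix B extends the theorem beyond Gaussian laws, with a different constant.

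The theorem also applies to Newton updates under a shared quadratic curvature $H\succ0$. Up to a term independent of the estimate $a$, the post-update loss is $\frac12\|H^{-1/2}(a-\theta_i)\|^2$. One computes the traces and effective ranks after multiplying all vectors by $H^{-1/2}$.

### 3.4 Why this much rank?

The constant $c_\gamma$ cannot be reduced, even for identical isotropic clients.

**Theorem 3.5 (The threshold is sharp).** *Fix $\gamma,\epsilon\in(0,1)$. Let $B=(1+\gamma)/2$, $\Sigma=(1-B)I_d$ and $N_i=BI_d$, so that $r=d$, $m=M$ and all clients pool. Let $M\to\infty$.*

*(a) If $d\ge(1+\epsilon)c_\gamma M\log M$, the blocking probability tends to zero uniformly over information structures.*

*(b) If $d=\lfloor(1-\epsilon)c_\gamma M\log M\rfloor$, there is a single public signal under which the blocking probability tends to one.*

*Proof.* Part (a) follows from (4). For (b), let $S_j=[M]\setminus\{j\}$, $F_j=F_{S_j,[M]}$ and $y_j=Y_j-\bar Y$, where bars denote averages over all clients. Equation (3) gives

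$$(M-1)F_j=\frac{2\langle y_j,e_j-\bar e\rangle-\|y_j\|^2}{M-1}-2\langle y_j,\bar e\rangle .$$

The numerator is a sum of $d$ independent terms with mean $\gamma(M-1)/M$ and uniformly bounded variance. Since $M/d\to0$, Chebyshev's inequality and a union bound show that the fraction is $(1+o_P(1))\gamma d/M$, uniformly in $j$.

The vector $\bar e$ is independent of $(y_j)_j$, and $\|\bar e\|^2=(1+o_P(1))Bd/M$. Given $\bar e$, the projections of the $y_j$ on its direction are distributed as $(g_j-\bar g)_j$ for independent standard normals $g_j$. Hence

$$\max_j2\langle y_j,\bar e\rangle=(1+o_P(1))\sqrt{8Bd\log M/M}.$$

Since $8B=\gamma^2c_\gamma$, the ratio of this quantity to $\gamma d/M$ tends to $(1-\epsilon)^{-1/2}>1$. Thus $\min_jF_j<0$ with probability tending to one.

When the minimum is negative, announce a minimizing index $\mathbf j$, breaking ties uniformly. Otherwise announce $0$. By symmetry, $\mathbb E[X_i(S_j)\mid\mathbf j=j]$ is the same for all $i\in S_j$. It therefore equals $\mathbb E[F_j\mid\mathbf j=j]<0$, and $S_j$ blocks whenever $j$ is announced. □

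Growth of the rank with $M$ is needed even under union disclosure. For identical clients, the trace and matrix weights both give plain averages, and the required order is linear.

**Proposition 3.6 (Identical clients under union disclosure).**

*(a) If $N_i=N$ and $B_i\ge(1+\gamma)/2$ for all $i$, the grand coalition is blocked with probability at most $2^Me^{-r/(2c_\gamma)}$.*

*(b) Let $d\ge4$, $\Sigma=\operatorname{diag}(\frac34,\frac14,\dots,\frac14)$ and $N=I-\Sigma$, so that $r\ge d/3$ and $2B_i-1\ge1/4$. If $M\to\infty$ with $d=o(M)$, the grand coalition is blocked with probability tending to one.*

In (b), only one direction favors staying local. Appendix A proves both parts.

### 3.5 The boundary: stability with probability one

This subsection works in the FedBHG setting of union disclosure and matrix weights. Risk differences are continuous in the summaries, whose density is everywhere positive. Finitely many strict comparisons that hold at one configuration therefore hold with positive probability.

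**Theorem 3.7 (Direction agreement is necessary).**

*(a) There is a fixed, almost surely stable partition with a nonsingleton block if and only if no client is conflicted and at least two clients have $D_i\succeq0$.*

*(b) Suppose $|C|\ge3$ and $C$ contains a conflicted client. With positive probability, there is no vector in $\mathbb R^d$ that all members, given $Y_C$, weakly prefer to their local estimates.*

*Proof.* (a) Sufficiency is the FedBHG theorem stated in Section 2. For necessity, let $T$ be any nonsingleton block of such a partition. For $j\in T$, the vector $q_T^*-Y_j$ has full support. Since $j$ almost never leaves, (2) gives $D_j\succeq0$. A conflicted client $i$ must therefore be a singleton. Suppose one exists, and set $J=T\cup\{i\}$.

First assume $D_k\ne0$ for some $k\in T$. Choose $q\neq0$ such that $x=W_iP_Tq$ has $x^\top D_ix>0$, and such that $q^\top D_jq>0$ for every $j\in T$ with $D_j\ne0$. This is possible because the first condition defines a nonempty open set and the others remove finitely many proper subspaces.

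Set $Y_i=q+x$ and $Y_j=\epsilon q$ for $j\in T\setminus\{k\}$. Choose $Y_k=O(\epsilon)$ so that $q_T^*=0$. Then $q_J^*=q$. Moving to $J$ reduces the risk of $i$ by $x^\top D_ix>0$. By (1), it reduces the risk of $j\in T$ by

$$q^\top D_jq+2q^\top\Sigma P_jY_j .$$

This is positive for small $\epsilon>0$ when $D_j\ne0$, and equals $\epsilon\|q\|^2$ when $D_j=0$. So $J$ blocks with strict gains.

Now assume $D_j=0$ throughout $T$. By (2), $N_j=\Sigma$ for these clients. Fix $j\in T$ and an eigenvector $y$ of $P_J^{-1}P_T$. Its eigenvalue $\lambda$ lies in $(0,1)$ because $0\prec P_T\prec P_J$. Set $Y_j=0$ and choose the other summaries in $T$ so that $q_T^*=y$.

The vector $q^*_{\{i,j\}}-Y_i$ is an invertible linear function of $Y_i$. Hence there are arbitrarily small $Y_i$ for which $i$ strictly prefers $\{i,j\}$ to staying alone. As $Y_i\to0$, we have $q^*_{\{i,j\}}\to0$ and $\hat\theta_j(J)\to\lambda y/2$, which is strictly closer to $0$ than to $y$. So $\{i,j\}$ blocks with strict gains. Both cases contradict almost-sure stability.

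(b) Take $i\in C$ and $x$ with $x^\top D_ix<0$. Set $Y_i=x$, set $Y_k=0$ for a second member, and choose the remaining summaries so that $q_C^*=0$. The vectors acceptable to a member $j$ form the closed ball centered at $\hat\theta_j(C)$ with $Y_j$ on its boundary. For $k$ this ball is $\{0\}$. For $i$ it excludes $0$, by (2). The centers and radii are continuous, so the two balls stay disjoint near this configuration. □

By part (b), no common action removes the failure probability from (4) in general, even if it is nonlinear and data-dependent. Choosing the partition after seeing the data does not remove it either.

**Theorem 3.8 (Every conflict can defeat every partition).** *Let $M\ge4$ clients have the same noise covariance. A stable partition, possibly depending on the summaries, exists almost surely if and only if the clients are not conflicted.*

*Proof.* Sufficiency is again the FedBHG theorem. Suppose the common matrix $D$ is indefinite. In the span of a positive and a negative eigenvector, choose $a,b$ with $\|a\|=1$ and

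$$(ta+xb)^\top D(ta+xb)=tx\qquad\text{for all }t,x\in\mathbb R.$$

Take $Y_j=t_ja+\eta x_jb$ with $\eta>0$, where

$$(t_j,x_j)_{j\le4}=(-4,1),\ (-1,2),\ (1,-2),\ (4,-1),\qquad (t_j,x_j)=(j,-j)\ \text{ for }j\ge5.$$

The only pairs with $(t_j-t_k)(x_j-x_k)>0$ are $\{1,2\}$ and $\{3,4\}$, and all other pairs have a negative product.

Consider client 2's comparison of $\{2,3\}$ with $\{1,2\}$ at $\eta=0$. Since $a^\top Da=0$, we have $a^\top N_2P_2a=1/2$. The $a$-component of $\hat\theta_2(\{1,2,3\})$ is therefore $\frac12(-1-\frac43)=-\frac76$. The two estimates are $0$ and $-\frac52a$, so moving reduces the risk by $(\frac43)^2-(\frac76)^2=\frac5{12}$. By symmetry, client 3 gains the same amount by leaving $\{3,4\}$ for $\{2,3\}$.

Fix $\eta>0$ small enough to keep both gains positive. Then perturb the points $(t_j,x_j)$ slightly, preserving all these strict inequalities, so that $t_j\ne\bar t_C$ and $x_j\ne\bar x_C$ whenever $j\in C$ and $|C|\ge2$.

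By (2), client $j$'s gain from $C$ over staying alone is $\eta(t_j-\bar t_C)(x_j-\bar x_C)\ne0$. Suppose no member of a nonsingleton $C$ leaves alone. Then $C$ splits into a nonempty set above its mean in both coordinates and a nonempty set below it in both. Every pair across this split has a positive product, so $C$ is $\{1,2\}$ or $\{3,4\}$.

A stable partition can thus have no other nonsingleton block. It must contain both pairs, since an absent pair would consist of two singletons and would block. But a partition containing both is blocked by $\{2,3\}$. All comparisons used are strict. □

This classifies covariance families. Fix $\Sigma$ and a set $\mathcal K$ of admissible noise covariances. Every finite population with covariances in $\mathcal K$ almost surely has a stable partition exactly when $\mathcal K$ contains no conflicted type.

Large rank alone does not rescue the matrix weights.

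**Proposition 3.9 (Matrix weights can fail typically).** *Let $M=3$ and $\Sigma=I_{3k}$. Let $N_1,N_2,N_3$ be the cyclic shifts of $\operatorname{diag}(4,\frac14,\frac19)$, each tensored with $I_k$. As $k\to\infty$, the probability that a stable partition exists under matrix weights tends to zero. Under trace weights, the grand coalition is stable with probability $1-e^{-\Omega(k)}$.*

*Proof.* In one coordinate, the expected loss under matrix weights is $1+(1-2P_i)/P_C$, and the precisions are $\frac15,\frac45,\frac9{10}$ in cyclic order. Sum over three coordinates, one of each kind, and subtract $3$. A client obtains $\frac{49}{36}$ alone and $-\frac8{19}$ in the grand coalition. With its two possible partners it obtains $-\frac{449}{935}$ and $-\frac{491}{935}$. Each pair gives one member the first value and the other member the second.

In expectation, any pair strictly blocks both the grand coalition and the all-singleton partition. A pair with an outsider is strictly blocked by its worse-off member together with the outsider. This is the odd cycle of the roommates problem (Gale & Shapley, 1962). Each posterior risk difference is a sum of $k$ independent, identically distributed terms whose mean is the corresponding expected difference. The first claim follows from the law of large numbers.

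For the second, apply (4) with $B_i=157/265$, $m=3$ and $r\ge k$. □

## 4 Estimating the routes and weights

Theorem 3.4 needs only $M+1$ traces. We estimate them from the statistics that FedBHG already collects.

**Fit, round, publish.** Suppose $Y_i$ is the mean of $n_i\ge2$ conditionally independent $\mathcal N(\theta_i,n_iN_i)$ gradients. Let $\mathsf{SSE}_i$ be their sum of squared deviations from $Y_i$. The server computes

$$\hat v_i=\frac{\mathsf{SSE}_i}{n_i(n_i-1)},\qquad s^2=\frac1{M-1}\sum_i\|Y_i-\bar Y\|^2 .$$

It rounds $s^2$ down to an integer power $\hat s$ of $1+\eta$ and sets $\hat\sigma^2=(\hat s-M^{-1}\sum_i\hat v_i)_+$. Apart from rounding, this is the classical ANOVA estimator, which Anonymous (2026) uses as a diagnostic.

The server pools the clients with $\hat v_i\ge\hat\sigma^2$. Every coalition uses the weights $1/(\hat\sigma^2+\hat v_i)$. The values $\hat s$ and $\hat v=(\hat v_i)_i$ are published, so they are measurable in every $\mathcal F_{S,T}$. Risks are evaluated under the true law.

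**Theorem 4.1 (Stability of the fitted partition).** *Suppose $|2B_i-1|\ge\gamma$ for all $i$, and let $m$ refer to the true trace weights. Put $\bar w=M^{-1}\sum_iw_i$, $\Lambda=\bar w/\min_iw_i$ and $\varepsilon=4\Lambda\eta$. If $0<\varepsilon<\gamma/4$, then for every information structure containing the published values, the fitted partition is blocked with probability at most*

$$2(M+1)e^{-r\eta^2/8}+28M\exp\Big(-\frac{(1-2\varepsilon)\,r}{c_{\gamma-4\varepsilon}\,m}\Big).$$

*Proof.* By Gaussian orthogonal decomposition, $\hat v_i$ is the average of $n_i-1$ squared norms of independent $\mathcal N(0,N_i)$ vectors, and $\hat v$ is independent of $(\xi_i,e_i)_i$. Also $\mathbb Es^2=\bar w$.

Each of $\hat v_i/v_i$ and $s^2/\bar w$ is thus a quadratic form $G$ of the kind in Lemma 3.2, with $Q\succeq0$ and $\operatorname{tr}Q=1$. For every real $t<r/2$,

$$\mathbb Ee^{tG}\le\det(I-2tQ/r)^{-r/2}\le(1-2t/r)^{-r/2}.$$

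The chi-square Chernoff bound gives $\Pr(|G-1|>\eta)\le2e^{-r\eta^2/8}$. The first term of the theorem bounds the probability that any of these $M+1$ ratios has error above $\eta$.

On the complementary event, $|\hat s-\bar w|\le2\eta\bar w$. Moreover, $\hat s$ lies in a deterministic set $\mathcal S$ of at most four such values, because $(1+\eta)/(1-\eta)\le(1+\eta)^3$. For every value in $\mathcal S$ and every $\hat v$ with relative errors at most $\eta$,

$$|\hat\sigma^2-\sigma^2|+|\hat v_i-v_i|\le3\eta\bar w+\eta v_i\le\varepsilon w_i .$$

Since $|v_i-\sigma^2|\ge\gamma w_i$, every route is correct. The fitted weights have $\kappa\le(1+\varepsilon)/(1-\varepsilon)$, so $\kappa\le1+4\varepsilon$ and $\kappa^{-1}\ge1-2\varepsilon$. They therefore satisfy the general hypothesis of Theorem 3.4 with margin $\gamma-4\varepsilon$, and their value of $m$ is at most $m/(1-2\varepsilon)$.

It remains to handle the dependence of the weights on the summaries. Fix $a\in\mathcal S$. Define $\Psi_S$ and $\mathcal F_S$ as in the proof of Theorem 3.4, using the weights computed from $(a,\hat v)$. When $\hat v$ is accurate and $\hat s=a$, the proposal $S$ can block only on

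$$A_S=\{\hat s=a\}\cap\{\mathbb E[\Psi_S\mid\mathcal F_S]\le0\}.$$

Both published values are $\mathcal F_S$-measurable, so $\mathbb E[\Psi_S\mathbf 1_{A_S}\mid\hat v]\le0$. Given $\hat v$, these weights are deterministic and $(\xi_i,e_i)_i$ has its original law. The proof of Theorem 3.4 used nothing about $A_S$ beyond (5), so it applies conditionally on each accurate $\hat v$. Averaging over $\hat v$ and summing over $a\in\mathcal S$ gives the second term. □

For fixed $\gamma$ and bounded $\Lambda$, take $\eta=M^{-1/4}$. The bound tends to zero as $M\to\infty$ whenever $r\ge(1+\epsilon)c_\gamma m\log M$ for a fixed $\epsilon>0$. Estimation therefore leaves the leading constant unchanged.

## 5 Related work

The closest work is Anonymous (2026). The hierarchy, the singleton-or-pool rule, the trace score, identity (2), and the idea of summing risk changes over a departing subgroup come from that paper. Donahue & Kleinberg (2021a;b) identify the half-threshold for utilities averaged over the data. Under sample-size weights, they prove core stability of the grand coalition when all clients are noisy. Hasan (2026) obtains stability through transfers once coalition values are given. These results do not bound the probability that additional information induces a departure.

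Objections under shared or inferred information go back to Wilson (1978), Dutta & Vohra (2005) and Serrano & Vohra (2007). Seeking a conclusion valid for all information structures follows Bergemann & Morris (2013). The signal in Theorem 3.5 is a recommendation of the kind used in Bayesian persuasion (Kamenica & Gentzkow, 2011).

The largest probability of an event with nonpositive conditional mean is a buffered probability of exceedance (Mafusalov & Uryasev, 2018). Its domination by the Chernoff bound, the last step of Lemma 3.3, is the familiar comparison of conditional and entropic value-at-risk (Ahmadi-Javid, 2012).

## 6 Discussion and conclusion

Direction agreement is the exact condition for probability-one stability in the two senses of Section 3.5. Without it, trace-based sharing is stable with high probability above the threshold $c_\gamma m\log M$. The guarantee survives broader disclosure and estimated variances, and its constant is optimal over information structures.

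The guarantee requires a routing margin and a large effective rank, which neural gradients need not have. Where the FedBHG hypotheses hold, its probability-one conclusion remains the stronger one. Our information model excludes pool members who hold different private signals and ignore what the others' acceptance reveals. Stability is also relative to the aggregation rule, and trace weights can be less accurate than matrix weights. We have not characterized data-dependent stability for each individual heterogeneous population, and multi-round training remains open.

## A Identical clients under union disclosure

*Proof of Proposition 3.6.* Write $W=\Sigma+N$, $y_i=Y_i-\bar Y$ and $\Delta=|S|^{-1}\sum_{i\in S}y_i$. By (1), a member's gain from leaving the grand coalition for $S$ is

$$2\Delta^\top\Sigma W^{-1}y_i-\|\Delta\|^2.\tag{7}$$

(a) The gains sum to $-|S|\Delta^\top D\Delta$, so blocking requires $\Delta^\top D\Delta\le0$. For a proper nonempty $S$, the vector $\Delta$ is centered Gaussian with covariance a positive multiple of $W$. The probability of this event thus depends on neither $S$ nor $M$. For $M=2$ and $S=\{1\}$, it is the event $A_S$ in (6), with $p_S=1/2$. A union bound finishes the proof.

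(b) Here $W=I$. Split $y_i=(t_i,x_i)\in\mathbb R\times\mathbb R^{d-1}$, and let $S_0=\{i:1\le t_i\le6/5\}$. There is an absolute constant $c>0$ such that $|S_0|\ge2cM$ with probability tending to one. The set $S_0$ is independent of the $x_i$. Put $s(S)=\sum_{i\in S}x_i$. For $i\in S\subseteq S_0$, the gain (7) is at least

$$\frac3{10}+\frac{\langle s(S),x_i\rangle}{2|S|}-\frac{\|s(S)\|^2}{|S|^2}.\tag{8}$$

Set $\tau=c/5$. Fix $\delta\in(0,c)$ so small that $\ell=\delta\log(e/\delta)$ and $\eta=3\sqrt{\delta\ell}$ satisfy $\eta^2\le\tau\delta$ and $\eta\le c/4$.

There are at most $e^{M\ell}$ sets $R$ with $|R|\le\delta M$, and each $s(R)$ is centered Gaussian with covariance at most $\delta MI$. The standard Gaussian bound $\Pr(\|g\|>\sqrt d+t)\le e^{-t^2/2}$ shows that, outside probability $e^{-M\ell}$, all of them satisfy

$$\|s(R)\|\le\sqrt{\delta M}\,\big(\sqrt d+2\sqrt{M\ell}\big).$$

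Also $\mathbb E\|s(S_0)\|^2\le Md=o(M^2)$. With probability tending to one, it follows that $\|s(S_0\setminus R)\|\le\eta M$ for every $R\subseteq S_0$ with $|R|\le\delta M$.

Starting from $S=S_0$, repeatedly delete a member with $\langle s(S),x_i\rangle<-\tau M$. Each deletion raises $\|s(S)\|^2$ by more than $2\tau M$. After $k\le\delta M$ deletions, $2\tau Mk\le\eta^2M^2$, which forces $k\le\delta M/2$. For large $M$, the process therefore stops after at most $\delta M/2$ deletions.

The final set has $|S|\ge cM$. For each of its members, (8) is at least $\frac3{10}-\frac1{10}-\frac1{16}>0$, so it blocks. □

## B Beyond the Gaussian hierarchy

**Proposition B.1.** *Suppose $\xi_i=\Sigma^{1/2}\zeta_i$ and $e_i=N_i^{1/2}\zeta_i'$, where all coordinates of the $\zeta_i,\zeta_i'$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. Then Theorem 3.4 holds with $r$ replaced by $a_Kr$, where $a_K>0$ depends only on $K$.*

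*Proof.* Lemma 3.1 uses only second moments, so it suffices to replace Lemma 3.3. Let $\zeta$ stack all the coordinates. The Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1) gives $c=c(K)>0$ such that, for every matrix $L$ and $t>0$,

$$\Pr\big(|\zeta^\top L\zeta-\operatorname{tr}L|>t\big)\le2\exp\big(-c\min\{t^2/\|L\|_F^2,\ t/\|L\|_{\rm op}\}\big).$$

With the normalization of Lemma 3.3, let $Q=(\alpha\beta^\top+\beta\alpha^\top)/2$, so that $\|Q\|_F\le1$. Then $X=\langle u,z\rangle$ has mean $\rho$ and equals $\zeta^\top L\zeta$, where $L$ has blocks $Q_{ab}K_a^{1/2}K_b^{1/2}$. Hence

$$\|L\|_{\rm op}\le1/r,\qquad \|L\|_F^2=\sum_{a,b}Q_{ab}^2\operatorname{tr}(K_aK_b)\le1/r.$$

Suppose $\mathbb E[X\mathbf 1_A]\le0$. Then $\rho\Pr(A)\le\mathbb E[(\rho-X)\mathbf 1_A]$. Since $\min\{t^2,t\}\ge\rho t/2$ for $t\ge\rho/2$,

$$\frac\rho2\Pr(A)\le\int_{\rho/2}^\infty\Pr(\rho-X>t)\,dt\le\frac4{cr\rho}\,e^{-cr\rho^2/4}.$$

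Take $a_K=c/4$. If $a_Kr<c_\gamma m$, the claimed bound exceeds one. Otherwise, every proposal has $\rho^2\ge2/(c_\gamma m)$, so $cr\rho^2\ge8$ and $\Pr(A)\le e^{-a_Kr\rho^2}$. This implies (6) with $a_Kr$ in place of $r$, and the sum over proposals is unchanged. □
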